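# Existence and uniqueness of generalized $\psi$-estimators for prescribed sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barczy and Páles proved that if a generalized $\psi$-estimator exists for all samples of size $n$, then it exists for all samples whose size divides $n$. We show that for a two-dimensional parameter nothing more is true, even for quantiles defined by a convex body. Every set of positive integers that contains $1$ and is closed under divisors is the exact set of sample sizes for which some planar quantile is always unique. We also determine the sets that arise, in any dimension, from convex losses that are semialgebraic over $\mathbb Q$. Each is already produced by a planar quantile whose body is a polygon with one parabolic side. The set consisting of $1$ and the primes is an example. For a real parameter and $\psi$ definable in an o-minimal structure, the possible sets containing $1$ are complements of finite unions of additive semigroups. Finally, we reduce Hilbert's tenth problem over $\mathbb Q$ to the question whether a planar quantile of the above kind is unique for all samples. For a real parameter and semialgebraic $\psi$, the corresponding question is decidable.

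## 1 Introduction

An M-estimator in the sense of Huber [11] minimizes $t\mapsto\sum_{i=1}^n\varrho(x_i,t)$. The associated $\psi$-estimator solves $\sum_{i=1}^n\psi(x_i,t)=0$, where $\psi=-\partial_2\varrho$. For a real parameter, Barczy and Páles [1] replaced the root by a point at which the latter sum passes from positive to negative values, and called this point a generalized $\psi$-estimator. If it exists for every sample of size $n$, then $\psi$ is said to have the property $[T_n]$.

This property can depend on the arithmetic of $n$. The median and Huber's estimator have it exactly for odd $n$, and the $\alpha$-quantile exactly when $n\alpha$ is not an integer [1, Examples 4.1 and 4.6, Proposition 4.3]. In general, $[T_n]$ implies $[T_m]$ if and only if $m$ divides $n$ [1, Proposition 2.16 and Example 2.23]. Multidimensional parameters are proposed in [1] as a topic for further research.

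We write $\mathbb N$, $\mathbb Z_+$ and $\mathbb R_+$ for the positive integers, the nonnegative integers and the nonnegative reals. A set $A\subseteq\mathbb N$ is *divisor closed* if it contains every positive divisor of each of its elements. *Semialgebraic* always means semialgebraic over $\mathbb Q$, which is equivalent to allowing real algebraic coefficients. For $S\subseteq\mathbb R^e$ we put
$$\operatorname{Den}(S):=\{n\in\mathbb N: nS\cap\mathbb Z^e\neq\emptyset\}.$$
Terms may be repeated in all sums of points. We use the basic facts of semialgebraic and o-minimal geometry, including the Tarski–Seidenberg algorithm, as presented in [3] and [7].

We study two problems, both of which ask how far the results of [1] can be strengthened.

*Problem 1.* Call the set of all $n$ for which $[T_n]$ holds the *spectrum* of $\psi$. Which sets are spectra? Does anything beyond divisibility follow if the loss is convex, the estimator is equivariant, or $\psi$ is given by a finite formula?

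*Problem 2.* Theorem 2.12 of [1] gives conditions, in terms of pairs of observations, that are necessary or sufficient for $[T_n]$ to hold for all $n$, and a necessary condition for it to hold for infinitely many $n$. Is there an effective necessary and sufficient criterion for either property?

The closest earlier work on Problem 1 in higher dimensions concerns Fermat–Weber points, which we call $K$-quantiles below. Durier and Michelot [8] described their solution sets geometrically. Ilyukhin [12] gave a uniqueness criterion for $n$ points in a normed plane. Comăneci and Joswig [5, Theorem 7 and Example 8] showed that for a centred simplex in $\mathbb R^d$ uniqueness always holds exactly when $n$ is coprime to $d+1$. Comăneci and Plastria [6] studied these estimators for general asymmetric gauges, with robustness as their concern. The spectra in [5], and those computed in [1], are periodic. Concerning Problem 2, Barczy and Páles [2] continued the structure theory for a real parameter. We know of no earlier result on decidability.

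Section 2 deals with Problem 1. For a real parameter and o-minimal $\psi$, Theorem 2.6 lists all spectra containing $1$, and they are eventually periodic. In the plane, Theorem 2.7 realizes every divisor closed set containing $1$ by a quantile. Our main result, Theorem 2.8, identifies the spectra of semialgebraic convex losses, in all dimensions, as the sets $\mathbb N\setminus\operatorname{Den}(S)$ that contain $1$, with $S$ bounded and semialgebraic. It also realizes each of them in the plane by a polygon with one parabolic side.

Section 3 deals with Problem 2. For semialgebraic $\psi$ with the property $[T_1]$ and a real parameter, both properties are decidable. In the plane, either would decide Hilbert's tenth problem over $\mathbb Q$, whose undecidability was recently established in the preprints [14] and [4]. Only Corollary 3.3 depends on these preprints.

Section 4 contains examples, among them an explicit quantile whose spectrum is the set of squarefree numbers. The proofs for Sections 2, 3 and 4 are given in Sections 5, 6 and 7.

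In summary, the divisibility result of [1] is optimal among planar quantiles, and for semialgebraic convex losses all the complexity of the problem appears in passing from one parameter to two. We do not classify the spectra of semialgebraic functions $\psi$ in dimension $d\geq2$ that do not come from a convex loss.

## 2 Notions and results on the spectra of generalized $\psi$-estimators

**2.1 Definition.** Let $X$ be a nonempty set and $\Theta\subseteq\mathbb R^d$ a nonempty open convex set. A point $\vartheta\in\Theta$ is a *point of sign change* for $f:\Theta\to\mathbb R^d$ if
$$\langle f(t),\vartheta-t\rangle>0\qquad\text{for all } t\in\Theta\setminus\{\vartheta\}.$$
A function $\psi:X\times\Theta\to\mathbb R^d$ has the property $[T_n]$ if $\psi_{\boldsymbol x}:=\sum_{i=1}^n\psi(x_i,\cdot)$ has a point of sign change for every $\boldsymbol x\in X^n$. It has the property $[T]$ if it has $[T_n]$ for all $n$. We put
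$$\operatorname{Spec}(\psi):=\{n\in\mathbb N:\psi\text{ has the property }[T_n]\},$$
and call the other positive integers *exceptional*.

For $d=1$ the properties $[T_n]$ and $[T]$ are those of [1]. There is at most one point of sign change, as one sees by testing two candidates at their midpoint. Repeating every observation equally often shows, as in [1], that $\operatorname{Spec}(\psi)$ is divisor closed.

**2.2 Definition.** A *convex loss* is a function $\varrho:X\times\mathbb R^d\to\mathbb R$ such that each $\varrho(x,\cdot)$ is convex and has a unique minimizer. We write $\partial\varrho(x,t)$ for its subdifferential in $t$.

Each $\varrho(x,\cdot)$ then has bounded sublevel sets, so every sum $\sum_i\varrho(x_i,\cdot)$ attains its minimum.

**2.3 Lemma.** *Let $\varrho$ be a convex loss and let $-\psi(x,t)\in\partial\varrho(x,t)$ for all $x$ and $t$. Then $\vartheta$ is a point of sign change for $\psi_{\boldsymbol x}$ if and only if it is the unique minimizer of $\sum_i\varrho(x_i,\cdot)$.*

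Thus the spectrum does not depend on the choice of subgradients. We denote it by $\operatorname{Spec}(\varrho)$. It always contains $1$.

**2.4 Definition.** Let $K\subseteq\mathbb R^d$ be a *body*, that is, a compact convex set with $0$ in its interior, and let $h_K(v):=\max_{z\in K}\langle z,v\rangle$. A *$K$-quantile* of $x_1,\dots,x_n\in\mathbb R^d$ is a minimizer of $\sum_i h_K(x_i-t)$. The spectrum of the convex loss $h_K(x-t)$ is denoted by $\operatorname{Spec}(K)$.

A *parabolic polygon* is a body
$$\{(u,y)\in\mathbb R^2: u^2-1\leq y\leq g(u)\},$$
where $g$ is the minimum of finitely many affine functions with real algebraic coefficients and $g(0)>0$.

For $K=[\alpha-1,\alpha]$ we recover the $\alpha$-quantile, and for a Euclidean ball centred at $0$ the spatial median. The set of $K$-quantiles is equivariant under translations and positive dilations of the sample.

For a planar body, let $F(v)$ be the face with outer normal $v\neq0$. A *corner* is a point whose normal cone is two-dimensional. The next criterion is of the same type as those in [8] and [12].

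**2.5 Lemma.** *Let $K\subseteq\mathbb R^2$ be a body. Then $n$ is exceptional if and only if, for some $v\neq0$, the origin is a sum of $n$ points each of which is a corner or belongs to $F(v)\cup F(-v)$.*

We first solve Problem 1 for a real parameter and tame $\psi$. No continuity or monotonicity is assumed in (i).

**2.6 Theorem.** *For $A\subseteq\mathbb N$ with $1\in A$, the following are equivalent.*

1. *$A=\operatorname{Spec}(\psi)$ for some $\psi:X\times\Theta\to\mathbb R$ definable in an o-minimal expansion of the real field, where $\Theta$ is an open interval.*
2. *$\mathbb N\setminus A$ is a finite, possibly empty, union of subsemigroups of $(\mathbb N,+)$.*
3. *$A=\operatorname{Spec}(\psi)$ for some semialgebraic $\psi:X\times\mathbb R\to\mathbb R$ that is continuous and nonincreasing in its second variable, where $X$ is finite.*

Here and below we refer to the items of such lists as (i), (ii), (iii). A subsemigroup of $\mathbb N$ contains all large multiples of its greatest common divisor, so these spectra are eventually periodic. The plane behaves differently.

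**2.7 Theorem.** *Every divisor closed set $A\subseteq\mathbb N$ with $1\in A$ equals $\operatorname{Spec}(K)$ for some body $K\subseteq\mathbb R^2$.*

The bodies in this theorem generally have infinitely many corners. Our main result describes what a finite formula can achieve.

**2.8 Theorem.** *For $A\subseteq\mathbb N$ with $1\in A$, the following are equivalent.*

1. *$A=\operatorname{Spec}(\varrho)$ for some $d\in\mathbb N$ and some semialgebraic convex loss $\varrho:X\times\mathbb R^d\to\mathbb R$.*
2. *$A=\mathbb N\setminus\operatorname{Den}(S)$ for some $e\in\mathbb N$ and some bounded semialgebraic set $S\subseteq\mathbb R^e$.*
3. *$A=\operatorname{Spec}(K)$ for some parabolic polygon $K$.*

In (i) the sample space may be any semialgebraic set. By Theorem 2.6 and the examples in Section 4, the dimension two in (iii) cannot be lowered and the curved side cannot be omitted.

## 3 Deciding existence and uniqueness

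We turn to Problem 2. Semialgebraic objects are given by defining formulas.

**3.1 Proposition.** *There is an algorithm that, given an open interval $\Theta$ and a semialgebraic $\psi:X\times\Theta\to\mathbb R$ with the property $[T_1]$, decides whether $\psi$ has the property $[T]$ and whether $\operatorname{Spec}(\psi)$ is infinite.*

**3.2 Theorem.** *There is an algorithm that assigns to each polynomial $P\in\mathbb Z[y_1,\dots,y_e]$ a parabolic polygon $K_P$ with the following property. If $P$ has no rational zero, then $\operatorname{Spec}(K_P)=\mathbb N$. If $P$ has a rational zero, then $\operatorname{Spec}(K_P)$ is finite.*

The main theorem of [14] states that no algorithm decides whether an integer polynomial, in any number of variables, has a rational zero. This also follows from the Diophantine definition of $\mathbb Z$ in $\mathbb Q$ in [4].

**3.3 Corollary.** *For parabolic polygons $K$, it is undecidable whether every sample has a unique $K$-quantile, and it is undecidable whether $\operatorname{Spec}(K)$ is infinite. The least exceptional sample size, when there is one, has no computable upper bound in terms of the description of $K$.*

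**3.4 Remark.** The difficulty comes from equal weights. For a semialgebraic convex loss and $s\neq t$, put
$$V_{s,t}:=\bigcup_{x\in X}\partial\varrho(x,s)\times\partial\varrho(x,t)\subseteq\mathbb R^{2d}.\tag{3.1}$$
Some sample with positive real weights has two minimizers if and only if $0\in\operatorname{conv}V_{s,t}$ for some $s\neq t$. By Carathéodory's theorem this is a first-order statement, so it is decidable in every dimension. $\Box$

## 4 Examples

**4.1 Example (Norms and polygons).** If $K=-K\subseteq\mathbb R^2$, then Lemma 2.5 shows that every even number is exceptional. So asymmetry is essential in Theorems 2.7 and 2.8. If $K$ is a polygon, then only finitely many sets of summands occur in Lemma 2.5 as $v$ varies. Each of them contributes the empty set or a semigroup of exceptional sizes, so $\operatorname{Spec}(K)$ is eventually periodic. $\Box$

A quadrilateral with one curved side already has a spectrum that is not eventually periodic.

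**4.2 Proposition.** *Let*
$$K:=\operatorname{conv}\Big(\{(0,-1),(-1,-1)\}\cup\{(u,u^2-1):\pi/2\leq u\leq\pi\}\Big).$$
*Then every sample of size $n$ has a unique $K$-quantile if and only if $n$ is squarefree.*

Further examples follow from Theorem 2.8.

**4.3 Proposition.** *Each of the following sets is the spectrum of a parabolic polygon.*

1. *For a given $k\in\mathbb N$, the positive integers with at most $k$ prime factors, counted with multiplicity. For $k=1$ this is the set consisting of $1$ and the primes.*
2. *The set $\{1,2,4,8,\dots\}$ of powers of two.*

## 5 Proofs for Section 2

**Proof of Lemma 2.3.** Let $f:=\sum_i\varrho(x_i,\cdot)$, so that $-\psi_{\boldsymbol x}(t)\in\partial f(t)$. If $\vartheta$ is the unique minimizer and $t\neq\vartheta$, then
$$\langle\psi_{\boldsymbol x}(t),\vartheta-t\rangle\geq f(t)-f(\vartheta)>0.$$
Conversely, let $\vartheta$ be a point of sign change, $t\neq\vartheta$ and $s:=(t+\vartheta)/2$. Then
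$$f(t)\geq f(s)+\langle\psi_{\boldsymbol x}(s),\vartheta-s\rangle>f(s).$$
By convexity, $f(\vartheta)<f(t)$ follows from applying this at the point $s$: indeed $f$ is convex on the line through $\vartheta$ and $t$, and the same inequality holds with $t$ replaced by any point of $(\vartheta,t]$. Hence $f(t)>f(s)>f((s+\vartheta)/2)>\cdots$, and this sequence converges to $f(\vartheta)$ by continuity. $\Box$

**Proof of Lemma 2.5.** Suppose that the minimizers of $\sum_ih_K(x_i-t)$ contain a segment with direction $v$. Every summand is then affine on this segment. Choose $t$ in its relative interior and different from all $x_i$. There are $z_i\in\partial h_K(x_i-t)=F(x_i-t)$ with $\sum_iz_i=0$.

The function $h_K-\langle z_i,\cdot\rangle$ is nonnegative and vanishes at $x_i-t$. It is affine on a short segment with direction $v$ centred there, so it vanishes on that segment. Hence the normal cone at $z_i$ contains the segment. If $x_i-t$ is not parallel to $v$, then $z_i$ is a corner. Otherwise $z_i\in F(v)\cup F(-v)$.

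Conversely, let $z_1,\dots,z_n$ be points as in the lemma, with sum $0$. If $z_i$ is a corner, choose $x_i$ in the interior of its normal cone. Otherwise choose $x_i\in\{v,-v\}$ with $z_i\in F(x_i)$. Then $z_i\in\partial h_K(x_i-\varepsilon v)$ for all small $|\varepsilon|$, so all these points $\varepsilon v$ are minimizers. $\Box$

**Proof of Theorem 2.6.** The implication (iii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(ii). By $[T_1]$, each $\psi_{\boldsymbol x}$ is positive near the left end of $\Theta$ and negative near the right end. It has no point of sign change if and only if $\psi_{\boldsymbol x}(s)\leq0\leq\psi_{\boldsymbol x}(t)$ for some $s<t$. Indeed, if there is no such pair, then $\inf\{t:\psi_{\boldsymbol x}(t)\leq0\}$ is a point of sign change, and the converse is immediate. Put
$$U_{s,t}:=\{(-\psi(x,s),\psi(x,t)):x\in X\},\qquad s<t.$$
Then $n$ is exceptional if and only if a sum of $n$ points of some $U_{s,t}$ lies in $\mathbb R_+^2$. By $[T_1]$, we have $U_{s,t}\cap\mathbb R_+^2=\emptyset$. The set
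$$R:=\{r>0: v,-rv\in U_{s,t}\text{ for some }v\text{ and some }s<t\}$$
is definable. We distinguish two cases.

*Case 1: some $\operatorname{conv}U_{s,t}$ meets the open positive quadrant, or $R$ is infinite.* In the first situation, rounding the weights of a convex combination shows that all large $n$ are exceptional. In the second, $R$ contains an interval by o-minimality. For all large $n$ it then contains a number $r=k/(n-k)$ with $0<k<n$, and $kv+(n-k)(-rv)=0$. So in both situations all $n\geq N$ are exceptional, for some $N$. The exceptional set is the union of the semigroup $\{n:n\geq N\}$ and the semigroups $m\mathbb N$ with $m<N$ exceptional.

*Case 2: neither situation occurs.* By separation, for each $s<t$ there is a nonzero $(\alpha,\beta)\in\mathbb R_+^2$ with $\alpha v_1+\beta v_2\leq0$ on $U_{s,t}$. If a sum of points of $U_{s,t}$ lies in $\mathbb R_+^2$, then all its terms lie on the line $\alpha v_1+\beta v_2=0$. If $\beta=0$, these terms have $v_1=0$ and hence $v_2<0$, which is impossible. The same argument excludes $\alpha=0$. So $\alpha,\beta>0$ and the sum is $0$.

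Write the terms as multiples $\gamma v$ of one of them. Some multiplier $\gamma'$ is negative. Every negative multiplier lies in $-R$. Every positive multiplier $\gamma$ satisfies $\gamma/|\gamma'|\in R$, so it lies in $R\cdot R$. Thus all multipliers belong to the finite set $D_*:=(-R)\cup(R\cdot R)$.

Call $D\subseteq D_*$ *realized* if $Dv\subseteq U_{s,t}$ for some $v$ and some $s<t$. We have shown that
$$\mathbb N\setminus A=\bigcup_{D\text{ realized}}H_D,\qquad H_D:=\{n:0\text{ is a sum of }n\text{ elements of }D\}.\tag{5.1}$$
Each $H_D$ is empty or a semigroup.

(ii)$\Rightarrow$(iii). If $A=\mathbb N$, take $\psi(x,t):=-t$. Otherwise let $\mathbb N\setminus A=H_1\cup\dots\cup H_q$, where $H_l$ has finitely many generators $n_{lj}\geq2$. Choose positive algebraic numbers $\omega_{lj}$ that are linearly independent over $\mathbb Q$. Put
$$\varphi_l(t):=\min(t-2l,0)+\max(t-2l-1,0).$$
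For each pair $(l,j)$ introduce two observations, with $\psi$-functions
$$(n_{lj}-1)\omega_{lj}-\varphi_l(t)\qquad\text{and}\qquad-\omega_{lj}-\varphi_l(t).$$
If a sample involves two values of $l$, then $\psi_{\boldsymbol x}$ decreases strictly from $\infty$ to $-\infty$. If it involves only one, then a point of sign change fails to exist exactly when the constant terms add up to $0$. This means that, for each $j$, the second observation occurs $n_{lj}-1$ times as often as the first. The sizes of such samples form $H_l$. $\Box$

For Theorems 2.7 and 2.8 we need some preparation. Put $p(u):=(u,u^2-1)$. For a subset $C$ of the open upper half-plane, an *$n$-relation* is an equality
$$k\,p(u)+c_1+\dots+c_{n-k}=0,\qquad 1\leq k<n,\quad u\in\mathbb R,\quad c_i\in C.$$
Necessarily $|u|<1$. For $k\geq1$ and $W\in\mathbb R^2$, the equation $kp(u)+W=0$ has a solution $u$ if and only if
$$W_1^2+kW_2=k^2.\tag{5.2}$$

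A family of real numbers is *generic* over a field $L\subseteq\mathbb R$ if it satisfies no nontrivial polynomial equation over $L$ of degree at most two in each variable. If $L$ is countable, then countably many generic numbers can be chosen in prescribed open intervals.

If $L$ is a number field, then finitely many can be chosen algebraic, and effectively. Take rational translates of $2^{1/\ell_1},2^{1/\ell_2},\dots$, where the $\ell_i$ are distinct primes exceeding $\max(2,[L:\mathbb Q])$. Each of these numbers has degree $\ell_i$ over the field generated by $L$ and its predecessors.

A set $C$ is *admissible* if $C=\{(u,g(u)):u\in E\}$, where

- $E\subseteq(-1,1)$ is nonempty, compact and countable;
- $g:[-1,1]\to\mathbb R$ is continuous and concave, with $g(\pm1)=1/20$;
- $g$ is affine on each component of $[-1,1]\setminus E$ and is not differentiable at any point of $E$.

**5.1 Lemma.** *For every admissible $C$ there is a planar body $K$ such that $n\notin\operatorname{Spec}(K)$ if and only if $C$ has an $n$-relation. If $C$ is finite and has algebraic coordinates, then $K$ can be taken to be a parabolic polygon computable from $C$.*

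**Proof.** Extend $g$ affinely beyond $\pm1$. Its graph meets the parabola at points $p(u_-)$ and $p(u_+)$ with $u_-<-1$ and $u_+>1$. By slightly changing the two outer slopes, we may assume that $u_-,u_+$ are generic over the field generated by the coordinates of $C$. Let $C':=C\cup\{p(u_-),p(u_+)\}$, and let $L$ be the field generated by its coordinates.

Replace each edge $[c,c']$ of the graph of $g$ over $[u_-,u_+]$ by two edges $[c,q]$ and $[q,c']$, where $q$ lies slightly above the old edge. Take $q$ so close to it that, at each endpoint in $C$, the slope changes by less than a third of the jump of $g'$ there. The resulting function $\tilde g$ is concave, and its derivative still jumps at every point of $E$. The permitted positions of each $q$ form a nonempty open set. So we may take the coordinates of all the new vertices to be generic over $L$. Put
$$K:=\{(u,y):u_-\leq u\leq u_+,\ u^2-1\leq y\leq\tilde g(u)\}.$$
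The corners of $K$ are the points of $C'$ and the new vertices, and all have positive second coordinate. Every other extreme point lies on the open parabolic arc. If $C$ is finite and algebraic, all choices can be made effectively with algebraic numbers, and $K$ is a parabolic polygon.

If $C$ has an $n$-relation, then $n$ is exceptional by Lemma 2.5. Conversely, take a vanishing sum of $n$ points as in that lemma.

Suppose first that one of the two faces, say $F(v)$, is an edge $[c,q]$, with $c\in C'$ and $q$ a new vertex. Its slope is $s=(q_2-c_2)/(q_1-c_1)$. The functional $(u,y)\mapsto y-su$ is constant on this edge, so we may replace every term on the edge by $c$ before applying the functional. The face $F(-v)$ is one of the points $p(u_-)$, $p(u_+)$, $p(s/2)$. We obtain
$$w_2-sw_1+\sum_{q'\neq q}\mu_{q'}(q_2'-sq_1')-k\Big(1+\frac{s^2}{4}\Big)=0.$$
Here $w\in L^2$ is a sum of points of $C'$, the $\mu_{q'}$ are the multiplicities of the other new vertices, and $k$ counts the terms on the open arc.

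After multiplication by $(q_1-c_1)^2$, genericity makes this a polynomial identity in the coordinates of the new vertices. The terms in $q_2'$ give $\mu_{q'}=0$, the term in $q_2^2$ gives $k=0$, and the remaining terms give $w=0$. But $w$ is now a sum of $n$ points with positive second coordinate, a contradiction.

Hence both faces are points. At most one lies on the open arc, since the outer normals there have negative second coordinate. The sum therefore has the form $kp(u)+W=0$, where $W$ is a sum of $n-k$ corners, and clearly $1\leq k<n$.

Now apply (5.2). If a new vertex $q$ occurs $\mu$ times in $W$, then the coefficient of $q_2$ is $k\mu$, so $\mu=0$. If $p(u_\pm)$ occurs $\mu$ times, then the coefficient of $u_\pm^2$ is $\mu^2+k\mu$, so again $\mu=0$. Thus $C$ has an $n$-relation. $\Box$

All our admissible sets lie near the graph of
$$g_0(u):=\frac{2-u^2}{20},\qquad |u|<1.$$
We use the following observation.

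> **(A)** Let $C_*$ be a nonempty subset of this graph that is either finite, or consists of a sequence with strictly decreasing abscissas together with its limit. Then $C_*$ is admissible. It remains so if each isolated point is moved within a suitable neighbourhood of its own.

Indeed, join consecutive points, including $(\pm1,1/20)$. The slopes decrease strictly from left to right, so the slopes between isolated points can be confined to disjoint intervals. Each isolated point affects only two slopes. In the infinite case, take neighbourhoods whose diameters tend to $0$. The slopes to the right of the limit point then stay below the derivative of $g_0$ there, while the slope to its left exceeds that derivative.

For $r\in[1/6,1]$ let
$$a(r):=\sqrt{\frac{r(20r-2)}{20-r}},\qquad c(r):=\big(a(r),g_0(a(r))\big).$$
The function $a$ is strictly increasing, with values in $(1/10,1)$. A direct computation gives
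$$c(r)=-r\,p(-a(r)/r).\tag{5.3}$$

Fix $\kappa\in(1/7,1/6)$ such that $a(r_\infty)$ is transcendental, where $r_\infty:=\kappa/(1-\kappa)$. For $n\geq2$, let $k_n$ be the least integer exceeding $\kappa n$ that is coprime to $n$, and put $r_n:=k_n/(n-k_n)$.

We have $k_n\leq n/2$, because $[n/6,n/2]$ contains an integer coprime to $n$. One can take $1$ if $n=2$, $(n-1)/2$ if $n$ is odd, $n/2-1$ if $4\mid n$, and $n/2-2$ otherwise.

Moreover, $k_n/n\to\kappa$. For $\varepsilon>0$ and large $n$, the interval $(\kappa n,(\kappa+\varepsilon)n)$ contains two primes by the prime number theorem. Their product exceeds $n$, so one of them does not divide $n$.

Consequently the $r_n$ are distinct, lie in $(r_\infty,1]$, and converge to $r_\infty$.

**5.2 Lemma.** *Let $C_0$ be a finite subset of the open upper half-plane and $F_0\subseteq\mathbb N\setminus\{1\}$. Let the numbers $u_n\in(-1,1)$, $n\in F_0$, be generic over the field generated by the coordinates of $C_0$. Then*
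$$C_0\cup\{-r_np(u_n):n\in F_0\}$$
*has an $N$-relation if and only if $C_0$ has one or $N$ is a multiple of an element of $F_0$.*

**Proof.** The equality $k_np(u_n)+(n-k_n)(-r_np(u_n))=0$ and its multiples prove sufficiency.

Conversely, consider an $N$-relation in which $-r_np(u_n)$ occurs $\mu_n$ times and the terms from $C_0$ have sum $w$. With $\nu_n:=\mu_nr_n$, equation (5.2) reads
$$\Big(w_1-\sum_n\nu_nu_n\Big)^2+k\Big(w_2-\sum_n\nu_n(u_n^2-1)\Big)=k^2.$$
This is an identity in the $u_n$. Suppose that $\nu_n>0$ for some $n$. The coefficients of $u_n^2$, of $u_nu_m$ and of $u_n$ give $\nu_n=k$, $\nu_m=0$ for $m\neq n$, and $w_1=0$. The constant term then gives $w_2=0$, so there are no terms from $C_0$. Thus $N=k+\mu_n$ and $k/\mu_n=k_n/(n-k_n)$. The last fraction is reduced, so $n$ divides $N$. $\Box$

**Proof of Theorem 2.7.** Let $F_0:=\mathbb N\setminus A$, which is closed under multiples, and let $C_0:=\{c(r_\infty)\}$.

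The set $C_0$ has no relation. Indeed, with $a:=a(r_\infty)$, equation (5.2) for $W=\mu c(r_\infty)$ is
$$\mu^2a^2+k\mu(2-a^2)/20=k^2.$$
Since $a$ is transcendental, this forces both $\mu=k/20$ and $\mu=10k$.

The set $C_0\cup\{c(r_n):n\in F_0\}$ is as in (A). By (5.3), we can choose generic numbers $u_n$ near $-a(r_n)/r_n$ so that $C_0\cup\{-r_np(u_n):n\in F_0\}$ is admissible. By Lemma 5.2, this set has an $N$-relation exactly for $N\in F_0$. Lemma 5.1 completes the proof. $\Box$

For Theorem 2.8, only finitely many corners are available. The multiplicities in an $n$-relation are at most $n$, and (5.2) will only let us impose that a symmetric matrix has rank one. We therefore need to certify $n\in\operatorname{Den}(S)$ by quadratic equations in integers of size $O(\sqrt n)$. We do this by computing in a base of order $\sqrt n$.

The reduction to quadratic equations goes back to Skolem. The use of $\alpha^2-2\beta^2$ to exclude a zero denominator is adapted from R. M. Robinson's treatment of homogeneous equations. See [13] for both.

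**5.3 Lemma.** *Given a bounded semialgebraic $S\subseteq\mathbb R^e$, one can compute a constant $\Gamma$, a finite family $\mathcal Q$ of integer quadratic forms in variables $\xi=(\xi_0,\dots,\xi_r)$, and integer quadratic forms $\nu_0,\dots,\nu_e$ in $\xi$, with the following properties.*

*(a) If $\xi$ is a rational common zero of $\mathcal Q$ with $\xi_0\neq0$ and $\nu_0(\xi)\neq0$, then $(\nu_1(\xi),\dots,\nu_e(\xi))/\nu_0(\xi)\in S$.*

*(b) If $n\in\operatorname{Den}(S)$ and $B\geq2$ is an integer with $B^2\leq n\leq20B^2$, then $\mathcal Q$ has an integer common zero with $\xi_0=B$, $\nu_0(\xi)=n$ and $\max_i|\xi_i|\leq\Gamma B$.*

**Proof.** All implied constants below are computable from $S$.

Write $S$ as a finite union of sets $\{P_j=0,\ Q_{jl}>0\text{ for all }l\}$, with integer polynomials. Let a hat denote homogenization to an even degree with a new variable $y_0$. Consider the equation
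$$\prod_j\Big(\hat P_j^2+\sum_l\big(\hat Q_{jl}-1-z_{jl1}^2-z_{jl2}^2-z_{jl3}^2-z_{jl4}^2\big)^2\Big)=0.$$
Introduce a new unknown for each intermediate result in the evaluation of its left side. This gives a system of integer equations of degree at most two in unknowns $y_0,y_1,\dots,y_M$, with $M\geq e$, which has two properties.

- Every real solution with $y_0\neq0$ satisfies $(y_1,\dots,y_e)/y_0\in S$.
- There is a fixed $D\geq1$ such that each $n\in\operatorname{Den}(S)$ gives an integer solution with $y_0=n$, with $y_i=O(n)$ for $i\leq e$, and with $y_i=O(n^D)$ for all $i$.

The second property uses Lagrange's four-square theorem and the boundedness of $S$.

For each $i$ introduce a polynomial $Y_i(T)=\sum_l\eta_{il}T^l$ with unknown coefficients. Its degree is at most $1$ for $i\leq e$ and at most $2D$ otherwise. For each equation $R(y)=0$ of the system write
$$R(Y_0(T),\dots,Y_M(T))=\sum_{l=0}^{4D}R_lT^l.$$
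The $R_l$ have degree at most two in the unknowns $\eta$. With an unknown $B$, and new unknowns $\zeta_0,\dots,\zeta_{4D-1}$ for each $R$, impose
$$R_l=\zeta_{l-1}-B\zeta_l,\qquad 0\leq l\leq4D,\qquad\text{where }\zeta_{-1}=\zeta_{4D}=0.\tag{5.4}$$
These equations say that $\sum_lR_lT^l=(T-B)\sum_l\zeta_lT^l$. Thus every real solution of (5.4) gives a solution $y_i=Y_i(B)$ of the preceding system.

Conversely, let $n$ and $B$ be as in (b), and take the integer solution described above. Expansion in base $B$ gives integers $\eta_{il}=O(B)$ with $Y_i(B)=y_i$. Then $R_l=O(B^2)$. Division by the monic polynomial $T-B$ gives integers $\zeta_l$ satisfying (5.4). Induction on $l$ shows that
$$\zeta_l=(\zeta_{l-1}-R_l)/B=O(B).$$

Finally, let $\xi$ consist of $\xi_0:=B$, a homogenizing variable $\xi_1$, all the $\eta$ and $\zeta$, and two further variables $\alpha,\beta$. Let $\mathcal Q$ consist of the equations (5.4), homogenized to degree two, together with the form
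$$\alpha^2-2\xi_0^2-\beta\xi_1.$$
Put $\nu_i:=\eta_{i1}\xi_0+\eta_{i0}\xi_1$ for $0\leq i\leq e$.

For (b), take $\xi_1=1$, $\alpha=\lceil\sqrt2B\rceil$ and $\beta=\alpha^2-2B^2=O(B)$. In (a), the irrationality of $\sqrt2$ forces $\xi_1\neq0$. Division by $\xi_1$ then gives a solution of (5.4) with $y_i=\nu_i(\xi)/\xi_1^2$ for $i\leq e$, and (a) follows. $\Box$

**5.4 Lemma.** *Let $S$ be bounded and semialgebraic. There are $J,N_0\in\mathbb N$ such that, arbitrarily close to the points*
$$b_j:=\Big(\frac{j}{10J},\,g_0\Big(\frac j{10J}\Big)\Big),\qquad -J\leq j\leq J,$$
*one can find points $c_j$ with algebraic coordinates for which $C_0:=\{c_{-J},\dots,c_J\}$ has the following properties.*

*(a) If $C_0$ has an $n$-relation, then $n\in\operatorname{Den}(S)$.*

*(b) If $n\in\operatorname{Den}(S)$ and $n\geq N_0$, then $C_0$ has an $n$-relation.*

*The construction is effective.*

**Proof.** Take the data of Lemma 5.3. Number the pairs $(i,l)\neq(0,0)$ with $0\leq i\leq l\leq r$ by the integers $j(i,l)\in\{2,\dots,J-1\}$. This defines $J$. Let $H$ be a positive integer, to be chosen below. Define linear forms in $m=(m_{-J},\dots,m_J)$ by
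$$w_{00}(m):=\sum_jm_j\,g_0\Big(\frac j{10J}\Big),\qquad w_{il}(m):=H(m_j-m_J)+(m_{-j}-m_J)\quad\text{for }j=j(i,l),$$
and put $w_{li}:=w_{il}$. For a quadratic form $Q=\sum_{i\leq l}Q_{il}\xi_i\xi_l$, write $Q[m]:=\sum_{i\leq l}Q_{il}w_{il}(m)$. Let $E_1,\dots,E_\tau$ be the rational linear forms
$$\sum_jjm_j,\qquad \nu_0[m]-w_{00}(m)-\sum_jm_j,\qquad Q[m]\quad(Q\in\mathcal Q).$$

Choose small algebraic numbers $\omega_1,\dots,\omega_r,\varepsilon_1,\dots,\varepsilon_\tau$ that are generic over $\mathbb Q$. Define the points $c_j$ by requiring that $\sum_jm_jc_j=(W_1,W_2)$ for all $m$, where
$$W_1=\sum_j\frac{jm_j}{10J}-\sum_{i=1}^r\omega_iw_{0i}(m),\qquad W_2=w_{00}(m)-\sum_{i,l=1}^r\omega_i\omega_lw_{il}(m)+\sum_{s=1}^\tau\varepsilon_sE_s(m).$$
For fixed $H$, we have $c_j\to b_j$ as the $\omega_i$ and $\varepsilon_s$ tend to $0$.

Compare coefficients in (5.2), beginning with those of the $\varepsilon_s$. We find that $C_0$ has an $n$-relation if and only if there are $m\in\mathbb Z_+^{2J+1}$ and $k\in\mathbb N$ with $n=k+\sum_jm_j$ and
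$$E_s(m)=0\ \ (1\leq s\leq\tau),\qquad w_{00}(m)=k,\qquad w_{0i}(m)w_{0l}(m)=k\,w_{il}(m)\ \ (1\leq i,l\leq r).\tag{5.5}$$

(a) Suppose that (5.5) holds, and put $\xi_i:=w_{0i}(m)/k$ for $0\leq i\leq r$. Then $\xi_0=1$, and all the numbers $w_{il}(m)=k\xi_i\xi_l$ are integers. Hence $Q[m]=kQ(\xi)$ for every quadratic form $Q$. So $\xi$ is a common zero of $\mathcal Q$, we have $k\nu_0(\xi)=n$, and the numbers $k\nu_i(\xi)=\nu_i[m]$ are integers. Lemma 5.3(a) gives $(\nu_1[m],\dots,\nu_e[m])/n\in S$.

(b) Put
$$\sigma:=\sum_j\Big(1+g_0\Big(\frac j{10J}\Big)\Big),\qquad\kappa_0:=1-\frac{2J+1}{\sigma}.$$
Then $1/12<\kappa_0\leq1/11$. For large $n\in\operatorname{Den}(S)$, let $B:=\lfloor\sqrt{\kappa_0n}\rfloor$ and $k:=B^2$. Lemma 5.3(b) applies and gives an integer vector $\xi$.

Set $m_J:=m_{-J}:=\lfloor n/\sigma\rfloor$. For $j=j(i,l)$, write $\xi_i\xi_l=Hs_j+s_{-j}$ with integers $s_{\pm j}$ and $0\leq s_{-j}<H$, and set $m_{\pm j}:=m_J+s_{\pm j}$. Determine $m_{-1},m_0,m_1$ from
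$$\sum_jm_j=n-k,\qquad\sum_jjm_j=0,\qquad\sum_jj^2m_j=100J^2\big(2(n-k)-20k\big).\tag{5.6}$$
The last two equations prescribe $m_1-m_{-1}$ and $m_1+m_{-1}$. These have the same parity, because $j^2\equiv j\pmod2$ and both right sides are even. So the solution is integral.

Equations (5.6) give $w_{00}(m)=k=\xi_0^2$. By construction, $w_{il}(m)=\xi_i\xi_l$ for all other pairs as well. Thus (5.5) holds, and it remains to check that $m_j\geq0$.

The constant vector with entries $n/\sigma$ solves (5.6) with $\kappa_0n$ in place of $k$. We have $|k-\kappa_0n|\leq2\sqrt n$, and $|m_j-n/\sigma|\leq\Gamma^2n/H+H+2$ for $|j|\geq2$. Therefore
$$|m_j-n/\sigma|\leq\Gamma'\big(n/H+H+\sqrt n\big)\qquad\text{for all }j,$$
where $\Gamma'$ is computable from $J$ and $\Gamma$ alone. Fix $H>2\Gamma'\sigma$. Then all $m_j$ are positive once $n$ exceeds a bound $N_0$ that does not depend on the $\omega_i$ and $\varepsilon_s$. $\Box$

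The last lemma handles infinite sample spaces. It is a semialgebraic counterpart of the integer Carathéodory bounds of Eisenbrand and Shmonin [9], who also use an extremal representation. Its final step is the induction familiar from the Schwartz–Zippel lemma.

**5.5 Lemma.** *For a semialgebraic family $(V_w)$ of subsets of $\mathbb R^e$ there is an $N$ with the following property. For all $w$ and $n$, every sum of $n$ points of $V_w$ is a sum of $n$ points of $V_w$ among which at most $N$ are distinct.*

**Proof.** Describe the family as a finite union of sets given by polynomial equations and strict inequalities $Q>0$. Replace each inequality by $Q\geq\delta$, and add the condition $|v|\leq1/\delta$. This gives a semialgebraic family of compact sets that increase to $V_w$ as $\delta\downarrow0$. We may therefore assume that every $V_w$ is compact.

List the monomials on $\mathbb R^e$ by increasing degree. Order multisets of equal size lexicographically by their moments, that is, by the sums of these monomials over their points. A multiset of size $j$ is determined by its moments of degree at most $j$, since by Newton's identities these determine its image under every linear functional. So, for each fixed size, we obtain a semialgebraic total order.

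Call a multiset in $V_w$ *maximal* if it is the greatest among the multisets in $V_w$ with the same size and sum. By compactness, every attainable size and sum has a maximal multiset. Moments are additive, so every submultiset of a maximal multiset is maximal.

Put $j:=e+1$, and let $M_w\subseteq(\mathbb R^e)^j$ be the set of tuples that form maximal multisets. These sets form a semialgebraic family. The summation map $M_w\to\mathbb R^e$ has finite fibres, so $\dim M_w<j$. It now suffices to apply the following claim to the support of a maximal multiset.

*Claim. For any $j$ and any semialgebraic family $M_w\subseteq(\mathbb R^e)^j$ with $\dim M_w<j$, there is a uniform bound on the size of a finite set $Y$ all of whose $j$-tuples of distinct points lie in one $M_w$.*

For $j=1$ this is uniform finiteness. Let $j>1$. The points $y$ for which the fibre $M_{w,y}:=\{z:(y,z)\in M_w\}$ has dimension at least $j-1$ form a finite set $Z_w$, of uniformly bounded size. The other fibres form a semialgebraic family to which the induction hypothesis applies. Either $Y\subseteq Z_w$, or there is $y\in Y\setminus Z_w$. In the second case, apply the induction hypothesis to $Y\setminus\{y\}$ and $M_{w,y}$. $\Box$

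**Proof of Theorem 2.8.** (iii)$\Rightarrow$(i). The support function of a semialgebraic body is semialgebraic.

(i)$\Rightarrow$(ii). The sets $V_{s,t}$ in (3.1) form a semialgebraic family. Minimizers always exist. By the sum rule for subdifferentials, $n$ is therefore exceptional if and only if $0$ is a sum of $n$ points of $V_{s,t}$ for some $s\neq t$.

Take $N$ from Lemma 5.5. Let $S$ be the set of all $\lambda\in\mathbb R_+^N$ with $\sum_j\lambda_j=1$ such that $\sum_j\lambda_jv_j=0$ for some $s\neq t$ and some $v_1,\dots,v_N\in V_{s,t}$. Then $S$ is bounded and semialgebraic, and the exceptional set is $\operatorname{Den}(S)$.

(ii)$\Rightarrow$(iii). Take $J$ and $N_0$ from Lemma 5.4, and put
$$F_0:=\{n\in\operatorname{Den}(S):n<N_0\}.$$
Since $1\in A$, we have $1\notin F_0$. The points $b_j$ and $c(r_n)$, $n\in F_0$, lie on the graph of $g_0$. They are distinct, since $|j|/(10J)\leq1/10<a(r_n)$.

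Choose $C_0$ as in Lemma 5.4, within the neighbourhoods supplied by (A). Then choose algebraic numbers $u_n$, $n\in F_0$, generic over the field generated by the coordinates of $C_0$, such that $-r_np(u_n)$ lies in the prescribed neighbourhood of $c(r_n)$. This is possible by (5.3). The set
$$C:=C_0\cup\{-r_np(u_n):n\in F_0\}$$
is finite, algebraic and admissible.

The set $\operatorname{Den}(S)$ is closed under multiples. So Lemmas 5.2 and 5.4 show that $C$ has an $n$-relation exactly when $n\in\operatorname{Den}(S)$. Lemma 5.1 gives the required parabolic polygon. $\Box$

## 6 Proofs for Section 3

**Proof of Proposition 3.1.** We follow the proof of Theorem 2.6. The Tarski–Seidenberg algorithm decides which case occurs, because convex hulls in the plane are described by triples of points and finiteness of $R$ is decidable. In Case 1 the spectrum is finite.

In Case 2 we compute the finite set $D_*$ of algebraic numbers and its realized subsets $D$. In a $\mathbb Q$-basis of the field generated by $D$, the equation $\sum_{\gamma\in D}m_\gamma\gamma=0$ becomes a rational linear system. Its solutions in nonnegative integers have a computable finite generating set, a Hilbert basis [15]. Summing coordinates gives generators of $H_D$.

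By (5.1), the property $[T]$ holds if and only if all these $H_D$ are empty. If one of them has greatest common divisor $1$, then the spectrum is finite. Otherwise the spectrum contains all large primes. $\Box$

**Proof of Theorem 3.2.** Let
$$S:=\{(y_0,y)\in(0,1)\times(-1,1)^e:P(y/y_0)=0\}.$$
If $P$ has no rational zero, then $\operatorname{Den}(S)=\emptyset$. If $P(z/z_0)=0$ with $z\in\mathbb Z^e$ and $z_0\in\mathbb N$, then $(z_0,z)/n\in S$ for all large $n$.

Apply Lemma 5.4 with the $c_j$ so close to the $b_j$ that $C_0$ is admissible. This is possible by (A), and it can be checked by finitely many inequalities between algebraic numbers. Let $K_P$ be the parabolic polygon computed from $C_0$ in Lemma 5.1. Its exceptional set is contained in $\operatorname{Den}(S)$ and contains all large elements of $\operatorname{Den}(S)$. $\Box$

**Proof of Corollary 3.3.** The first two assertions follow from Theorem 3.2 and the theorem of [14] quoted above. For a fixed $n$, uniqueness for all samples of size $n$ is a first-order statement, and hence decidable. A computable bound for the least exceptional size would therefore decide the property $[T]$. $\Box$

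## 7 Proofs for Section 4

**Proof of Proposition 4.2.** The corners are $(-1,-1)$, $(0,-1)$, $p(\pi/2)$ and $p(\pi)$. The lower boundary consists of edges of slopes $0$ and $\pi/2$, followed by the arc, whose slopes run from $\pi$ to $2\pi$. The upper boundary is a single edge of slope $\pi^2/(\pi+1)\in(\pi/2,\pi)$. The origin is an interior point, and the face opposite to each edge is a corner.

Consider a vanishing sum of $n$ points as in Lemma 2.5. Suppose that one of the two faces is an edge of slope $s$. Applying the functional $y-su$ gives a vanishing sum of $n$ of the numbers
$$-1+s,\qquad-1,\qquad-1+\frac{\pi^2}4-\frac{s\pi}2,\qquad-1+\pi^2-s\pi.$$
For each of the three slopes, these are values at $\pi$ of rational functions over $\mathbb Q$ that equal $-1$ at $0$. The transcendence of $\pi$ gives $-n=0$, a contradiction. The same argument with $s=0$ shows that corners alone cannot have sum $0$.

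The sum therefore consists of $k\geq1$ copies of one point of the open arc and $n-k$ corners. Let $m$, $\mu$ and $\mu'$ be the multiplicities of $(-1,-1)$, $p(\pi/2)$ and $p(\pi)$. By (5.2),
$$\big(-m+(\mu/2+\mu')\pi\big)^2+k\big(k-n+(\mu/4+\mu')\pi^2\big)=k^2.$$
The coefficient of $\pi^2$ forces $\mu=\mu'=0$, and then $m^2=kn$. Thus $n$ divides $m^2$, although $0<m<n$. So $n$ is not squarefree.

Conversely, let $n=q^2n'$ with $q\geq2$. Put $j:=\lfloor q/2\rfloor$, $k:=j^2n'$ and $m:=jqn'$. Then $k+m<n$ and $q/j\in[2,3]\subseteq(\pi/2,\pi)$. Moreover,
$$k\,p(q/j)+m\,(-1,-1)+(n-k-m)\,(0,-1)=0.$$
By Lemma 2.5, $n$ is exceptional. $\Box$

**Proof of Proposition 4.3.** By Theorem 2.8, it suffices to write the complement of each set as $\operatorname{Den}(S)$, with $S$ bounded and semialgebraic.

(i) Let $S$ consist of the vectors
$$\Big(\prod_{i\in I}y_i\Big)_{\emptyset\neq I\subseteq\{0,\dots,k\}},\qquad y_0,\dots,y_k\in(0,1).$$
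If a product $\ell_0\cdots\ell_k$ of primes divides $n$, then the choice $y_i:=1/\ell_i$ shows that $n\in\operatorname{Den}(S)$.

Conversely, suppose that $n$ times such a vector is integral. Each $y_i$ is then rational, and some prime $\ell_i$ divides its reduced denominator. For a prime $\ell$, let $I_\ell:=\{i:\ell_i=\ell\}$. The coordinate indexed by a nonempty $I_\ell$ shows that $\ell^{|I_\ell|}$ divides $n$. Hence $\ell_0\cdots\ell_k$ divides $n$.

(ii) Let $S$ be the unit sphere of $\mathbb R^3$ with its six integer points removed. If $a^2+b^2+c^2=n^2$ with $n$ even, then $a,b,c$ are all even, by reduction modulo $4$. By descent, no power of two lies in $\operatorname{Den}(S)$.

For an odd prime $\ell$, Hurwitz's formula (see [10]) states that $a^2+b^2+c^2=\ell^2$ has
$$6\big(\ell+1-(-1)^{(\ell-1)/2}\big)$$
integer solutions. This exceeds $6$, so $\ell$ and all its multiples lie in $\operatorname{Den}(S)$. $\Box$
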